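# Sharp Ranking Rates for Kolmogorov–Arnold Attention at Every Fixed Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

Attentive graph neural networks rank the neighbors of a node with a learned scoring function. Fang et al. (2025) measure the worst ranking error by the Maximum Ranking Distance (MRD). Their main theorem orders Kolmogorov–Arnold Attention (KAA), MLP attention and linear attention by MRD. It concerns one circulant input matrix and allows as many parameters as there are neighbors.

We determine the optimal MRD of KAA below that budget. With $N$ neighbors, fixed depth $L$ and $\alpha N$ parameters, it is $N^{3/2-(L-1)\alpha/(1-\alpha)}$ up to logarithmic factors when $\alpha<1/L$, and zero when $\alpha>1/L$. This holds on every matrix that has a column of distinct entries. On a broad class of random matrices, ordinary linear B-splines on uniform grids attain the same rate.

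For feature dimensions between $\sqrt N$ and $N/\log^2N$, the normalized MRD of KAA is, up to logarithms, at most the *square* of that of any fully connected ReLU network of the same depth and size. In particular, two-layer KAA realizes every ranking with $(1/2+o(1))N$ parameters, whereas a two-layer MLP needs $(2/3-o(1))N$ on every input.

## 1 Introduction

Attentive graph neural networks (GNNs) weight each incoming message by a learned score (Veličković et al., 2018). The orders that these scores can induce on a neighborhood limit what the network can attend to (Brody et al., 2022).

Fang et al. (2025) quantify this limit by the MRD, the distance from the hardest target ranking to the nearest attainable one. They also propose KAA, which computes scores with a Kolmogorov–Arnold network (KAN). Their main theorem compares it with a two-layer MLP and with a linear transformation (LT):
$$\mathrm{MRD}(\mathcal S_{\rm KAA},\mathbf P)\le \mathrm{MRD}(\mathcal S_{\rm MLP},\mathbf P)\le \mathrm{MRD}(\mathcal S_{\rm LT},\mathbf P).\tag{1}$$
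Here $\mathbf P$ is a specific $N\times d$ matrix with $N=d^2$, and KAA has one layer with $N$ parameters.

Two questions remain. The first is how few parameters KAA needs, and how its error grows when it has fewer. The second is whether its advantage survives on typical inputs, since almost all rows of that particular matrix lie on a line.

We answer both. The table gives the outcome for $N=d^2$, depth $L\ge2$ and $\alpha N$ parameters, with $\beta=\alpha/(1-\alpha)$.

| Score mapping | MRD | Parameters needed for zero MRD |
|---|---|---|
| Linear | $(1-o(1))\sqrt{N^3/6}$ | not attainable |
| Any MLP | $\Omega(N^{3/2-(L-1)\beta/2})$ for $\alpha<\frac2{L+1}$ | at least $(2-o(1))\frac N{L+1}$ |
| Best KAA | $N^{3/2-(L-1)\beta+o(1)}$ for $\alpha<\frac1L$ | $(1+o(1))\frac NL$ |

Our contributions are as follows.

- We prove matching upper and lower exponents for the MRD of KAA and locate the threshold $N/L$ for exact ranking. The lower bound allows arbitrary inputs, widths and first-layer basis functions.
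- We show that one data-independent architecture attains these bounds on random inputs, for all $N!$ targets simultaneously. The main step is an equidistribution estimate for random spline design matrices.
- We strengthen the first inequality in (1) to a quadratic separation. It holds on the matrix of Fang et al. and on Gaussian features alike.

## 2 Related work

### 2.1 Attentive Graph Neural Networks

Brody et al. (2022) distinguish static from dynamic attention by asking which neighbor can receive the top score. Fang et al. (2025), the closest work to ours, pass to complete rankings. The MRD, KAA and the three-way comparison are due to them. In retrieval, Rozonoyer et al. (2026) show by counting that a dual encoder needs dimension linear in the number of items to produce all rankings.

Exact ranking is also related to memorization. Vardi et al. (2022) memorize $N$ separated points with $\tilde O(\sqrt N)$ parameters by letting the depth grow. Yang and Yang (2026) obtain width–depth trade-offs of optimal order for polynomially many labels. At fixed depth, however, the constant in front of $N$ determines the exponent of the MRD, so bounds up to constant factors do not settle our questions.

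### 2.2 Kolmogorov–Arnold Networks

KANs were introduced by Liu et al. (2024). Wang et al. (2025) give conversions between spline KANs and MLPs, from which Ni et al. (2026) derive approximation lower bounds.

Su and Liu (2026) count linear regions in fixed dimension $d$. With $p$ parameters and $h$ nonlinear layers, the maximum is $\Theta(p^{dh})$ for piecewise linear KANs and $\Theta(p^{d\lceil h/2\rceil})$ for ReLU networks. Their explanation is that extra knots are cheap, while adjacent dense layers cost the product of their widths. The same fact underlies our separation. A region count does not show that arbitrary targets can be fitted on given data, and our upper bounds supply this with the optimal constant.

We use several established techniques:

- layerwise sign counting and the storage of labels in binary digits (Bartlett et al., 1998; 2019);
- composition of sawtooth functions (Telgarsky, 2016);
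- Gaussian smoothing of lattices (Banaszczyk, 1993; Micciancio and Regev, 2007).

Li et al. (2026) also use a Gaussian lattice estimate to fit prescribed phases in a network construction.

## 3 Preliminary

**Scoring Functions.** Fix a central node with $N$ neighbors. A fixed alignment function gives neighbor $j$ a vector $\mathbf P_j\in\mathbb R^d$, and these are the rows of the *alignment matrix* $\mathbf P$. A score mapping $\Psi:\mathbb R^d\to\mathbb R$ produces the score vector $\Psi(\mathbf P)=(\Psi(\mathbf P_j))_{j\le N}$. A *family* $\mathcal S$ consists of all parameter settings of one architecture. The architecture never depends on the target ranking.

**Linear and MLP Families.** The family $\mathcal S_{\rm LT}$ consists of the maps $x\mapsto w^\top x$. An MLP family of depth $L$ has $L$ fully connected affine layers, with arbitrary widths $w_0=d,w_1,\dots,w_L=1$. Its activation is piecewise polynomial, with degree and number of breakpoints at most a constant $r\ge1$. This includes ReLU and LeakyReLU. All weights and biases count as parameters.

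**Kolmogorov–Arnold Families.** A KAN layer maps $x$ to $(\sum_i\phi_{i,j}(x_i))_j$. Each $\phi_{i,j}$ is a linear combination of fixed basis functions, and the coefficients are the parameters. A KAA family of depth $L$ composes $L$ such layers, with arbitrary widths and scalar output. In layers $2,\dots,L$, the basis functions are B-splines of degree at most $r$ with arbitrary fixed knots. In the first layer they may be any functions.

**Conventions.** The numbers $L$, $r$, $\alpha\in(0,1)$ and $\gamma\in(0,1]$ are fixed, and $\beta=\alpha/(1-\alpha)$. The letter $C$ denotes positive constants that depend only on these numbers, and $N$ is large in terms of them. Logarithms are natural and $\|\cdot\|$ is the Euclidean norm. Unless stated otherwise,
$$\log^3N\le d\le N/\log^2N .$$

## 4 Methodology

### 4.1 Kolmogorov–Arnold Attention with Folding Layers

For $L\ge2$ we use a KAN of widths $(d,1,\dots,1)$. Let $T$ be the largest power of two not exceeding $N/\log N$. Each of the last $L-1$ layers uses the $2T+1$ linear B-splines on the grid of mesh $1/T$ in $[-1,1]$. The first layer has $n=dG$ basis functions, where
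$$G=\left\lfloor\frac{\alpha N-(L-1)(2T+1)}d\right\rfloor .\tag{2}$$
The network thus has at most $\alpha N$ parameters. We consider two choices for the first layer.

**Uniform First Layer.** Every coordinate uses the linear B-splines
$$B_l(x)=\max\{0,1-|Gx-l|\},\qquad l=1,\dots,G .$$
Nothing in this architecture depends on $\mathbf P$.

**Adapted First Layer.** Each basis function is a fixed combination of $O(1)$ zero-order B-splines placed at entries of $\mathbf P$, as specified in Appendix A.4. As with the modified B-splines of Fang et al., these shapes are chosen for the matrix and are neither trained nor counted.

In both cases the first layer selects a vector in a subspace of $\mathbb R^N$ of dimension at most $n$. The later layers magnify each coordinate and fold it to its distance from the nearest integer. We show that, modulo $\mathbb Z^N$, the magnified vectors come close to every target.

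### 4.2 Comparison of Expressive Power

#### 4.2.1 Limitation of the Existing Comparison

The matrix behind (1) consists of the first $d$ columns of the matrix of cyclic shifts of $(1,\dots,N)$. Its first $N-d+1$ rows are collinear. On that line, a two-layer ReLU network of width $d$ has at most $d$ breakpoints, so it has only $O(d)$ degrees of freedom despite its $d^2+d$ weights. We work with two much larger classes of inputs.

**Definition 1 (Alignment Matrices).** A matrix is *non-degenerate* if some column has $N$ distinct entries. A random matrix is *$\gamma$-diffuse* if, given the preceding columns, the entries of each column are independent and each has a law that dominates $\gamma$ times Lebesgue measure on $[0,1]$.

The circulant matrix is non-degenerate. Matrices of independent uniform or standard Gaussian entries are diffuse. So is any matrix with entries in $[0,1]$ after adding independent Gaussian noise of fixed positive variance.

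#### 4.2.2 Measuring Ranking Error

Let $\Pi$ be the set of vectors whose entries are a permutation of $1,\dots,N$. For $s\in\mathbb R^N$, let $\operatorname{rk}(s)\in\Pi$ be its vector of ranks, with ties broken by node index. A fixed rule is needed, since otherwise a constant score would realize every ranking.

**Definition 2 (Maximum Ranking Distance; Fang et al., 2025).**
$$\mathrm{MRD}(\mathcal S,\mathbf P)=\max_{\sigma\in\Pi}\ \min_{\Psi\in\mathcal S}\|\operatorname{rk}(\Psi(\mathbf P))-\sigma\| .$$

We normalize by the root mean square error of a random guess:
$$\mu(\mathcal S,\mathbf P)=\frac{\mathrm{MRD}(\mathcal S,\mathbf P)}{\sqrt{(N^3-N)/6}} .$$

The calculations of Fang et al. replace the ranks in Definition 2 by the scores themselves. We use the definition as stated. By Lemma 1, our lower bounds transfer to the score-based variant with the loss of a factor of two. The upper bound (3) is proved for both versions.

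#### 4.2.3 Theoretical Comparison

**Linear Transformation-Based Attention.** On its hardest target, linear attention is asymptotically no better than a random guess.

**Proposition 1 (MRD of Linear Attention).** *If the rows of $\mathbf P$ are distinct, then*
$$1-C\sqrt{d\log N/N}\le\mu(\mathcal S_{\rm LT},\mathbf P)^2\le1 .$$

The proof is in Appendix A.2.

**MLP-Based Attention.** The next bound makes no assumption on the entries of the matrix.

**Proposition 2 (MRD of MLP Attention).** *Let $L\ge2$ and $\alpha<2/(L+1)$. For every $d\ge\sqrt N$, every $\mathbf P\in\mathbb R^{N\times d}$, and every MLP family of depth $L$ with at most $\alpha N$ parameters,*
$$\mu(\mathcal S_{\rm MLP},\mathbf P)\ge C^{-1}N^{-(L-1)\beta/2}.$$

The proof is in Appendix A.3. Since $\mathbf P$ is arbitrary, the bound still holds if the MLP receives the $n$ basis features of Section 4.1 as its input, free of charge.

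**Kolmogorov–Arnold Attention.** For KAA we obtain matching bounds.

**Proposition 3 (MRD of Kolmogorov–Arnold Attention).**

*(a) Let $L\ge1$ and $\alpha<1/L$. For every $\mathbf P$, every KAA family of depth $L$ with at most $\alpha N$ parameters has $\mu\ge C^{-1}N^{-(L-1)\beta}$.*

*(b) Let $L\ge2$. The family of Section 4.1 satisfies*
$$\mu(\mathcal S_{\rm KAA},\mathbf P)\le(\log N)^C\,N^{-(L-1)\beta},\tag{3}$$
*and its MRD is zero if $\alpha>1/L$. With the adapted first layer, this holds for every non-degenerate $\mathbf P$. With the uniform first layer, it holds with probability $1-o(1)$ for $\gamma$-diffuse $\mathbf P$.*

*(c) A single layer with $N$ suitably placed zero-order B-splines has zero MRD on any non-degenerate $\mathbf P$. A single uniform layer with $G=\lceil N/d\rceil$ has zero MRD with probability $1-o(1)$ on $\gamma$-diffuse $\mathbf P$.*

The proof is in Appendix A.4. The first half of (c) is essentially the argument of Fang et al. When $N=d^2$, the second half reaches their conclusion with the same $d^2$ parameters and an unmodified basis.

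**Theorem 1.** *Let $L\ge2$, $\alpha\in(0,1)$ and $\sqrt N\le d\le N/\log^2N$. The following holds for every non-degenerate $\mathbf P$, and with probability $1-o(1)$ for $\gamma$-diffuse $\mathbf P$. Let $\mathcal S_{\rm KAA}$ be the corresponding family of Section 4.1. Then every ReLU family $\mathcal S_{\rm MLP}$ of depth $L$ with at most $\alpha N$ parameters satisfies*
$$\mu(\mathcal S_{\rm KAA},\mathbf P)\le(\log N)^C\,\mu(\mathcal S_{\rm MLP},\mathbf P)^2\tag{4}$$
*and*
$$\mu(\mathcal S_{\rm KAA},\mathbf P)\le\mu(\mathcal S_{\rm MLP},\mathbf P)\le\mu(\mathcal S_{\rm LT},\mathbf P)=1-o(1).\tag{5}$$
*Moreover:*

1. *If $\alpha<1/L$, then $\mathrm{MRD}(\mathcal S_{\rm KAA},\mathbf P)=N^{3/2-(L-1)\beta+o(1)}$. No KAA family of the same depth and budget improves on it by more than a factor $(\log N)^C$.*
2. *If $\alpha>1/L$, then $\mathrm{MRD}(\mathcal S_{\rm KAA},\mathbf P)=0$.*
3. *If $\alpha<2/(L+1)$, then $\mathrm{MRD}(\mathcal S_{\rm MLP},\mathbf P)\ge C^{-1}N^{3/2-(L-1)\beta/2}$.*

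The proof is in Appendix A.5. As an example, take $N=d^2$, two layers and $0.6d^2$ parameters. KAA then realizes every ranking, while every such MLP has MRD of order at least $N^{3/4}$.

The advantage does not rest on how depths are matched. For $\alpha\le1/L$, Propositions 2 and 3 give a polynomial gap against MLPs of every depth up to $2L-2$.

## 5 Conclusion and Outlook

We have determined the optimal MRD exponent of KAA at every fixed depth, together with the threshold $N/L$ for exact ranking. The advantage over fully connected MLPs is at least quadratic, up to logarithms, and does not depend on collinear inputs.

We do not claim that the MLP exponent is attained. The analysis also leaves out trainable knots and the SiLU branch used in some KAN implementations. Finally, the results concern representation only, and we report no experiments. The folding layers are steep, and training may not find them. Indeed, Ni et al. (2026) observe that trained MLPs fit random labels more efficiently than trained spline KANs.

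## A Extra Materials for Section 4

### A.1 Setup for Theoretical Analysis

Write $\Lambda=\log N$ and $p=\lfloor\alpha N\rfloor$. By adding unused variables, we may assume that a family with at most $\alpha N$ parameters has exactly $p$. We use three published results.

**Fact 1** (Warren, 1968; Goldberg and Jerrum, 1995). Let $m\ge k$ and $D\ge1$. Any $m$ polynomials of degree at most $D$ in $k$ real variables take at most $(8eDm/k)^k$ sign vectors in $\{-,0,+\}^m$.

**Fact 2** (Ball, 1986). If the $\theta_j$ are independent and uniform on $[0,1]$, and $u\ne0$, then $\sum_ju_j\theta_j$ has density at most $\sqrt2/\|u\|$.

**Fact 3** (negative association; Dubhashi and Ranjan, 1998). Place balls independently into bins, not necessarily uniformly, and let $U_l$ be the set of balls in bin $l$. If the functions $f_l$ are nonnegative and nonincreasing under inclusion, then $\mathbb E\prod_lf_l(U_l)\le\prod_l\mathbb Ef_l(U_l)$.

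**Lemma 1.** *For $s\in\mathbb R^N$ and $\sigma\in\Pi$, we have $\|\operatorname{rk}(s)-\sigma\|\le2\|s-\sigma\|$.*

*Proof.* All vectors of $\Pi$ have the same norm. By the rearrangement inequality, $\operatorname{rk}(s)$ is therefore a nearest point of $\Pi$ to $s$. The triangle inequality finishes the proof. ∎

Both nonlinear lower bounds come from the next lemma.

**Lemma 2.** *Fix $D\ge1$, $C_0\ge1$ and $0\le\kappa<1/\beta$. Suppose that the score vectors of $\mathcal S$ on $\mathbf P$ lie in the images of at most $C_0^NN^{\kappa\alpha N}$ polynomial maps $\mathbb R^p\to\mathbb R^N$ of degree at most $D$. Then $\mu(\mathcal S,\mathbf P)\ge C^{-1}N^{-\kappa\beta}$, where $C$ may also depend on $D,C_0,\kappa$.*

*Proof.* Let $M=\lceil KN^{\kappa\beta}\rceil$, for a constant $K\ge3$ chosen below. Since $\kappa\beta<1$, we have $M\log M\le N$ for large $N$. The *coarse ranking* of $v\in\Pi$ is the vector $(\lceil Mv_j/N\rceil)_j$. Two rank vectors with the same coarse ranking are within distance $N^{3/2}/M$.

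We first count the attainable coarse rankings. Let $s=F(\xi)$, where $F$ is one of the polynomial maps. For small $\lambda>0$, the numbers $s_j+\lambda j$ are distinct and have rank vector $\operatorname{rk}(s)$. For $1\le i<M$, choose $t_i$ to separate those of rank greater than $iN/M$ from the rest. The coarse ranking is then determined by the signs of
$$F_j(\xi)+\lambda j-t_i,\qquad 1\le j\le N,\quad 1\le i<M .$$
These are $N(M-1)\ge p+M$ polynomials in the $p+M$ variables $(\xi,\lambda,t)$. By Fact 1, the number of attainable coarse rankings is at most
$$C_0^NN^{\kappa\alpha N}\,(8eDM/\alpha)^{p+M}\le C_1^N\,(N^\kappa M)^{\alpha N}.$$
Here we used $M^M\le e^N$, and $C_1$ does not depend on $K$.

Choose one rank vector to represent each attainable coarse ranking. A target within $N^{3/2}/M$ of an attainable ranking is within $2N^{3/2}/M$ of a representative. The unit cubes centered at the integer points of such a ball lie in a ball of radius $2.5N^{3/2}/M$. A ball of radius $a$ in $\mathbb R^N$ has volume at most $(a\sqrt{2\pi e/N})^N$. Each representative therefore accounts for at most $(11N/M)^N$ targets.

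Since $N!\ge(N/e)^N$ and $\beta(1-\alpha)=\alpha$, the fraction of targets accounted for is at most
$$\left(\frac{11eC_1N^{\kappa\alpha}}{M^{1-\alpha}}\right)^N\le\left(\frac{11eC_1}{K^{1-\alpha}}\right)^N .$$
For a large constant $K$ this is at most $e^{-N}$. Every other target is farther than $N^{3/2}/M$ from all attainable rankings. ∎

In particular, the lower bounds of Propositions 2 and 3(a) apply to all but an exponentially small fraction of targets.

### A.2 Details for MRD of Linear Transformation-Based Attention

*Proof of Proposition 1.* Since the rows are distinct, some $w$ gives distinct scores. Let $v$ be their rank vector. Then $-w$ gives the reversed vector $v'=(N+1)\mathbf 1-v$. After subtracting its mean, every rank vector has squared norm $(N^3-N)/12$. The parallelogram law gives
$$\|v-\sigma\|^2+\|v'-\sigma\|^2=(N^3-N)/3$$
for all $\sigma\in\Pi$. Hence $\mu\le1$.

For the lower bound, note that $\operatorname{rk}(\mathbf Pw)$ is determined by the signs of the $\binom N2$ linear forms $w^\top(\mathbf P_i-\mathbf P_j)$. By Fact 1, at most $e^{Cd\Lambda}$ rank vectors occur.

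Fix one of them, $v$, and draw $\sigma$ uniformly from $\Pi$. The variable $\|v-\sigma\|^2$ has mean $(N^3-N)/6$, and a transposition changes it by at most $2N^2$. The martingale that reveals $\sigma$ one entry at a time thus has increments at most $2N^2$. Azuma's inequality gives
$$\Pr\left[\|v-\sigma\|^2\le(N^3-N)/6-t\right]\le e^{-t^2/(8N^5)} .$$
Take $t$ to be a large constant times $N^{5/2}\sqrt{d\Lambda}$. By the union bound, some $\sigma$ avoids this event for every attainable $v$. ∎

### A.3 Details for MRD of MLP-Based Attention

*Proof of Proposition 2.* We refine the parameter space layer by layer, following Bartlett et al. (1998). Suppose that on a given cell, the preactivations of layer $i$ at all $N$ rows are polynomials of bounded degree in the parameters. For $i=1$ this holds on all of $\mathbb R^p$.

Split the cell by the signs of the differences between these preactivations and the breakpoints. There are at most $Nw_ir$ differences, so Fact 1 gives at most $(Cw_i)^p$ subcells. On each of them, the preactivations of the next layer are again polynomials of bounded degree.

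The score vectors therefore lie in the images of at most $C^NW^p$ polynomial maps of bounded degree, where $W=w_1\cdots w_{L-1}$.

The budget forces $w_{i-1}w_i\le N$ for all $i$. If $L$ is odd, pairing consecutive factors gives $W\le N^{(L-1)/2}$. If $L$ is even, we use $w_1\le N/d\le\sqrt N$ and pair the remaining factors, with the same result.

Now apply Lemma 2 with $\kappa=(L-1)/2$. The condition $\kappa\beta<1$ is equivalent to $\alpha<2/(L+1)$. ∎

### A.4 Details for MRD of Kolmogorov–Arnold Attention

#### The lower bound

*Proof of Proposition 3(a).* At each row, the outputs of the first layer are linear in the parameters, whatever its basis functions are. Each later layer contains at most $p$ B-splines, each with at most $r+2$ knots.

Consider a cell on which the inputs of such a layer are polynomials of bounded degree. Split it by the signs of the at most $Np(r+2)$ differences between spline inputs and knots. Fact 1 gives at most $(CN)^p$ subcells. On each of them, the outputs of the layer are polynomials of bounded degree.

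After $L-1$ refinements there are at most $(CN)^{(L-1)p}$ cells. Apply Lemma 2 with $\kappa=L-1$. The condition $\kappa\beta<1$ is equivalent to $\alpha<1/L$. ∎

#### Reduction to a covering property

The *design matrix* $\mathbf A\in\mathbb R^{N\times n}$ lists the values of the first-layer basis functions at the rows of $\mathbf P$. We call $\mathbf A$ *$(R,\varepsilon)$-covering* if every $y\in[0,1)^N$ admits a vector $c\in\mathbb R^n$ with
$$\|\mathbf Ac\|_\infty\le R,\qquad \operatorname{dist}\big((\mathbf Ac)_j-y_j,\mathbb Z\big)\le\varepsilon\quad\text{for all }j .$$
For $L\ge2$, set
$$R=\tfrac12T^{L-1},\qquad \nu=\frac n{N-n},\qquad \eta=(\Lambda^2/R)^\nu,\qquad \varepsilon=\eta\sqrt\Lambda .$$
By (2), $n=\alpha N-O(N/\Lambda)$, so $\nu=\beta-O(1/\Lambda)$. Also $N/(2\Lambda)\le T\le N/\Lambda$. It follows that
$$N^{-C}\le\eta\le1,\qquad 2R^{-\nu}\le\varepsilon\le\Lambda^CN^{-(L-1)\beta}.\tag{6}$$

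**Lemma 3.** *If $\mathbf A$ is $(R,\varepsilon)$-covering, then the family of Section 4.1 has MRD at most $4N^{3/2}\varepsilon$. If also $\varepsilon<1/(4N)$, its MRD is zero.*

*Proof.* Let $\tau(x)=\operatorname{dist}(x,2\mathbb Z)$. The function $x\mapsto\tau(Tx)$ is linear between consecutive multiples of $1/T$, so each later layer can compute it on $[-1,1]$. Its values lie in $[0,1]$. Since $\tau(x)\in\pm x+2\mathbb Z$, we have $\tau(T\tau(x))=\tau(Tx)$. After multiplying the last layer by $N$, the later layers together compute $N\tau(T^{L-1}x)$ on $[-1,1]$.

Given $\sigma\in\Pi$, apply the covering property to $y=\sigma/(2N)$. Use $c/R$ as the first-layer coefficients, so that the first-layer outputs lie in $[-1,1]$. The scores are
$$s_j=N\tau\big(2(\mathbf Ac)_j\big)=2N\operatorname{dist}\big((\mathbf Ac)_j,\mathbb Z\big).$$
Since $0<y_j\le1/2$, we have $2N\operatorname{dist}(y_j,\mathbb Z)=\sigma_j$. Hence $|s_j-\sigma_j|\le2N\varepsilon$ for all $j$, and Lemma 1 gives the first claim. If $2N\varepsilon<1/2$, then $\operatorname{rk}(s)=\sigma$. ∎

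If $\alpha>1/L$, then $(L-1)\beta>1$, and (6) gives $\varepsilon<1/(4N)$. Proposition 3(b) therefore follows once we show that both first layers are covering.

#### The adapted first layer

**Lemma 4.** *There is an $(R,\varepsilon)$-covering matrix $\mathbf A\in\mathbb R^{N\times n}$ with $O(1)$ nonzero entries in each column.*

*Proof.* Write $R=2^\rho$, where $\rho$ is an integer, and let $b=\lfloor\nu\rho\rfloor$. Define the integer intervals
$$J_l=\{(l-1)\rho+1,\dots,l\rho\}\quad(l\le n),\qquad I_i=\{(i-1)b+1,\dots,ib\}\quad(i\le N-n).$$
Since $(N-n)b\le n\rho$, every $I_i$ is covered by the $J_l$.

Let $\mathbf A$ be the $n\times n$ identity stacked above the matrix $\mathbf A'$ given by
$$\mathbf A'_{i,l}=\begin{cases}2^{(i-1)b-l\rho},&I_i\cap J_l\ne\emptyset,\\0,&\text{otherwise.}\end{cases}$$
The nonzero entries in a row of $\mathbf A'$ are distinct negative powers of two, so they sum to at most one. A column of $\mathbf A$ has at most $\rho/b+3=O(1)$ nonzero entries.

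Let $y=(y',y'')\in[0,1)^n\times[0,1)^{N-n}$. Choose bits $x_1,\dots,x_{n\rho}$ so that $(x_t)_{t\in I_i}$ are the first $b$ binary digits of the fractional part of $(y''-\mathbf A'y')_i$. Set any remaining bits to zero, and put
$$m_l=\sum_{t\in J_l}x_t2^{l\rho-t}\in\{0,\dots,R-1\},\qquad c=y'+m .$$
Then $\|\mathbf Ac\|_\infty\le R$, and the first $n$ coordinates of $\mathbf Ac$ agree with $y'$ modulo one. For the other coordinates,
$$(\mathbf A'm)_i=\sum_{l:\,J_l\cap I_i\ne\emptyset}\ \sum_{t\in J_l}x_t2^{(i-1)b-t}.$$
The terms with $t\le(i-1)b$ are integers. Those with $t\in I_i$ give the prescribed digits. The rest sum to less than $2^{-b}$. Thus $(\mathbf A'c)_i$ is within $2^{-b}\le2R^{-\nu}\le\varepsilon$ of $y''_i$ modulo one. ∎

Suppose that column $k$ of $\mathbf P$ has distinct entries, and choose disjoint intervals around them. The $l$-th adapted basis function acts on coordinate $k$. It equals $\mathbf A_{j,l}$ on the interval around $\mathbf P_{j,k}$ and vanishes outside these intervals. The resulting design matrix is $\mathbf A$, which proves Proposition 3(b) for non-degenerate matrices.

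#### The uniform first layer

Here the data determine $\mathbf A$. We first reduce the covering property to a Fourier sum, using the smoothing method of Banaszczyk (1993) and Micciancio and Regev (2007). Put $\omega=R/\sqrt{d\Lambda}$ and
$$Z(\mathbf A)=\sum_{u\in\mathbb Z^N\setminus\{0\}}\exp\left(-\pi\omega^2\|\mathbf A^\top u\|^2-\pi\eta^2\|u\|^2\right).$$

**Lemma 5.** *If the rows of $\mathbf A$ have norm at most $\sqrt d$ and $Z(\mathbf A)\le1/2$, then $\mathbf A$ is $(R,\varepsilon)$-covering.*

*Proof.* Let $g$ be the joint density of independent centered Gaussian vectors $c\in\mathbb R^n$ and $z\in\mathbb R^N$, with covariances $\frac{\omega^2}{2\pi}I$ and $\frac{\eta^2}{2\pi}I$. The density of $\mathbf Ac+z$ modulo $\mathbb Z^N$ is
$$f(y)=\sum_{m\in\mathbb Z^N}\int g(c,\,y+m-\mathbf Ac)\,dc .$$
By Poisson summation, $|f(y)-1|\le Z(\mathbf A)$. Hence $1/2\le f\le3/2$ everywhere.

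Fix $y$. Draw $(c,m)$ with density $g(c,y+m-\mathbf Ac)/f(y)$, and set $z=y+m-\mathbf Ac$. Let $\ell$ be a linear functional of $(c,z)$ whose variance under $g$ is $v$. Multiplying $g$ by $e^{t\ell}$ gives $e^{t^2v/2}$ times the translate of $g$ by some vector $(c_0,z_0)$. Under the new law, therefore,
$$\mathbb E\,e^{t\ell}=e^{t^2v/2}\,\frac{f(y-\mathbf Ac_0-z_0)}{f(y)}\le3e^{t^2v/2}.$$
It follows that $\Pr[|\ell|>x]\le6e^{-x^2/(2\bar v)}$ for any positive $\bar v\ge v$.

Apply this to $(\mathbf Ac)_j$ with $\bar v=\omega^2d/(2\pi)$ and $x=R$. Apply it also to $z_j$ with $\bar v=\eta^2/(2\pi)$ and $x=\varepsilon$. Each of these $2N$ events has probability at most $6N^{-\pi}$, so some outcome avoids them all. Since $\mathbf Ac-y=m-z$, that outcome gives the required $c$. ∎

The uniform layer meets the row condition, because $\sum_lB_l(x)^2\le1$ for all real $x$. By Markov's inequality, the following lemma completes the proof of Proposition 3(b).

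**Lemma 6.** *For $\gamma$-diffuse $\mathbf P$ and the uniform first layer, $\mathbb EZ(\mathbf A)=o(1)$.*

*Proof.* We generate $\mathbf P$ column by column. Each entry is independently declared *active* with probability $\gamma$. An active entry equals $(l-1+\theta)/G$, with a fresh uniform *bin* $l\in\{1,\dots,G\}$ and a fresh uniform *offset* $\theta\in[0,1]$. An inactive entry is drawn from the remaining part of its conditional law.

Let $U\subseteq\{1,\dots,N\}$ contain each index independently with probability $q=\gamma/G=\gamma d/n$. Write $u_U$ for the restriction of $u$ to $U$, and define
$$\psi(u)=\mathbb E\min\left\{1,\frac{\sqrt2}{\omega\|u_U\|}\right\},$$
where the minimum is $1$ if $u_U=0$.

*Step 1: a bound for one frequency.* We claim that
$$\mathbb E\exp\left(-\pi\omega^2\|\mathbf A^\top u\|^2\right)\le\psi(u)^n.\tag{7}$$
Consider column $k$ of $\mathbf P$. Condition on the earlier columns, and on everything in column $k$ except the offsets. Let $U_l$ be the set of rows whose entry is active and in bin $l$. Put $Y_l=\sum_{j\in U_l}u_j\theta_j$ and $Y_{G+1}=0$. The $Y_l$ are independent.

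The spline $B_l$ equals $\theta$ on bin $l$, equals $1-\theta$ on bin $l+1$, and vanishes on the other bins. Hence
$$(\mathbf A^\top u)_{k,l}=Y_l-Y_{l+1}+a_l ,$$
where $a_l$ is fixed by the conditioning. By Fact 2 and $\int e^{-\pi\omega^2x^2}dx=1/\omega$, every real $a$ satisfies
$$\mathbb E\,e^{-\pi\omega^2(Y_l+a)^2}\le\min\left\{1,\frac{\sqrt2}{\omega\|u_{U_l}\|}\right\}.$$

Integrate out $Y_1,Y_2,\dots,Y_G$ in this order. At its turn, each variable occurs in only one remaining factor. The conditional expectation of $\prod_l\exp(-\pi\omega^2(\mathbf A^\top u)_{k,l}^2)$ is thus at most the product of the $G$ minima.

Now average over the sets $U_l$, treating the inactive rows as an extra bin. Fact 3 bounds the result by $\psi(u)^G$. This bound does not depend on the earlier columns, so applying it for $k=d,\dots,1$ proves (7).

It remains to sum $\psi(u)^n$ against the weights $e^{-\pi\eta^2\|u\|^2}$. We will use $\sum_{x\in\mathbb Z\setminus\{0\}}e^{-\pi\eta^2x^2}\le1/\eta$. Let $h=\lceil N/\Lambda\rceil$.

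*Step 2: frequencies with fewer than $h$ nonzero entries.* Put $\delta=\sqrt2/\omega$. Since $R\ge N/(4\Lambda)$ and $d\le N$, we have $\delta=o(1)$.

Suppose that $u$ has $m$ nonzero entries, and let $x=e^{-qm/2}$. If $U$ meets the support of $u$, then $\|u_U\|\ge1$. Therefore
$$\psi(u)\le\delta+(1-\delta)x^2\le\max\{x,2\delta\}.$$
For $2\delta\le x\le1$, the second inequality follows from $\delta(1+x)\le x$. For smaller $x$ it follows by monotonicity. Since $qn=\gamma d$, we obtain $\psi(u)^n\le e^{-\gamma dm/2}+(2\delta)^n$.

By (6), the vectors with $m$ nonzero entries have total weight at most $(N/\eta)^m\le e^{Cm\Lambda}$. The contribution of all $1\le m<h$ is at most
$$\sum_{m\ge1}e^{-m(\gamma d/2-C\Lambda)}+h\,e^{Ch\Lambda}(2\delta)^n .$$
The first term is $o(1)$ because $d\ge\Lambda^3$. The second is $o(1)$ because $h\Lambda=O(N)$, $n\ge\alpha N/2$ and $\delta\to0$.

*Step 3: the remaining frequencies.* Let $t_0=\lceil1/\eta\rceil$. Let $t=t(u)$ be the smaller of $t_0$ and the $h$-th largest of the numbers $|u_j|$. Then $1\le t\le t_0$.

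The number of the $h$ largest coordinates that fall in $U$ is binomial, with mean $hq\ge\gamma d/\Lambda\ge\gamma\Lambda^2$. By Chernoff's bound, it is at least half its mean except with probability $e^{-\gamma\Lambda^2/8}$. Outside that exceptional event,
$$\omega\|u_U\|\ge\omega t\sqrt{\frac{\gamma d}{2\Lambda}}=\sqrt{\frac\gamma2}\,\frac{Rt}\Lambda .$$
Since $Rt\le N^C$, the exceptional probability is smaller than $\Lambda/(Rt)$. Hence $\psi(u)\le C\Lambda/(Rt)$.

We next show that the vectors with $t(u)=t$ have total weight at most $(Ct)^N$. If $t<t_0$, there are at most $2^N$ choices for the positions of the $h$ largest coordinates. These coordinates contribute weight at most $(1+1/\eta)^h\le C^N$, and the others have at most $(2t+1)^N$ possible values. If $t=t_0$, the weight of all of $\mathbb Z^N$ is at most $(1+1/\eta)^N\le(2t_0)^N$.

Since $t_0\le2/\eta$ and $\eta^{-(N-n)}=(R/\Lambda^2)^n$, the contribution of these frequencies is at most
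$$\sum_{t=1}^{t_0}(Ct)^N\left(\frac{C\Lambda}{Rt}\right)^n\le C^N\eta^{-(N-n)}\left(\frac\Lambda R\right)^n=C^N\Lambda^{-n}=o(1).\qquad∎$$

#### A single layer

*Proof of Proposition 3(c).* It suffices to show that the design matrix has rank $N$. For non-degenerate $\mathbf P$, take the indicators of disjoint intervals around the distinct entries of one column. The design matrix is then the identity.

For diffuse $\mathbf P$, generate the entries as in Lemma 6, now with $G=\lceil N/d\rceil\le2N/d$. Fix $N$ of the $dG$ pairs $(k,l)$. Join row $j$ to the pair $(k,l)$ if $\mathbf P_{j,k}$ is active and in bin $l$.

If this bipartite graph has no perfect matching, Hall's theorem gives $a$ rows and $b=N-a+1$ pairs with no edge between them. For given sets, this has probability at most $e^{-\gamma ab/G}\le e^{-\gamma dm/4}$, where $m=\min\{a,b\}$. There are at most $N^{2m}$ choices of sets of these sizes. The failure probability is therefore at most
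$$2\sum_{m\ge1}\left(N^2e^{-\gamma d/4}\right)^m=o(1).$$

Condition on which entries are active and on their bins, and fix a perfect matching. The functions $V_l=\sum_{i=l}^GB_i$ span the same space as the $B_l$. The function $V_l$ equals $\theta$ on bin $l$, zero on earlier bins and one on later bins.

In this basis, let $D_k$ be the minor formed by the chosen pairs $(k',l)$ with $k'\le k$ and their matched rows. An empty minor equals $1$. Consider the offsets in column $k$ of the rows matched to that column. Each occurs in exactly one entry of the minor, namely its matched entry. So $D_k$ is a polynomial in these offsets, and the coefficient of their product is $\pm D_{k-1}$.

The value $D_{k-1}$ depends only on the earlier columns, and a nonzero polynomial vanishes on a null set. By induction, $D_d\ne0$ almost surely. ∎

### A.5 Details for the Comparison

*Proof of Theorem 1.* Items 1–3 follow directly from Propositions 2 and 3.

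If $\alpha>1/L$, then KAA has zero MRD, so (4) and the first inequality of (5) hold. If $\alpha\le1/L$, then $\alpha<2/(L+1)$. Both inequalities then follow by comparing (3) with Proposition 2.

For the second inequality of (5), fix $w$. Choose a bias $a$ such that $w^\top\mathbf P_j+a>0$ for all $j$. One ReLU unit in each layer carries this value to the output. Adding a constant does not change ranks, so the MLP attains every ranking of $\mathcal S_{\rm LT}$.

Finally, a non-degenerate matrix has distinct rows. In a diffuse matrix, every row has an active entry with probability at least $1-Ne^{-\gamma d}$. Such an entry almost surely differs from the others in its column, so the rows are again distinct. Proposition 1 and $d\le N/\log^2N$ give $\mu(\mathcal S_{\rm LT},\mathbf P)=1-o(1)$. ∎
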